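# BFGS with Line Search for Polynomial-Link Models in All SNR Regimes, via Global Convergence on Coercive Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares estimation in a generalized linear model with Gaussian features and link $t^p$ has a low, a middle and a high signal-to-noise ratio (SNR) regime. The behavior of BFGS in the middle regime has been left open. There the method must work where the loss is nonconvex, and BFGS is known to fail on some nonconvex functions.

We prove that this failure cannot occur for a real analytic function with a bounded initial level set. In every dimension, and for every positive definite initial matrix, the unmodified BFGS update gives $\liminf_k\|\nabla f(\theta_k)\|=0$. The line search must return the first local minimizer or, more generally, satisfy the strong Wolfe curvature condition and a bound on the oscillation of $f$ along the step.

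We then treat all three regimes. Start BFGS, with a suitably scaled matrix, at the best point of a line whose correlation with the true parameter is at least $m$. With $n\gtrsim d^p/m^4$ samples, exact line search and bounded SNR, all iterates after $K_0+O(d\log\log n)$ steps are, with high probability, within $O(m^{-2})$ times the minimax radius. A moment-based line removes the factor $m^{-2}$, and a random line has $m\asymp d^{-1/2}$. The constant $K_0$ is independent of $n$, the SNR and the feature covariance. It depends on $d$ and $m$ and is not explicit.

## 1 Introduction

Many estimators are defined as minimizers of an empirical loss $\mathcal L_n$ and computed by an iterative method. Such a method is judged by its statistical radius, that is, the distance from the true parameter $\theta^*$ that it reaches, and by the number of iterations that this takes.

We study both quantities for the generalized linear model (GLM) $Y=(X^\top\theta^*)^p+\zeta$ with an integer $p\ge2$. The case $p=2$ is phase retrieval. At high SNR the loss is strongly convex near $\theta^*$. At low SNR it is flat, and gradient descent needs a number of steps polynomial in $n$. Newton's method and Polyak steps reduce this to a logarithmic number (Ho et al., 2020; Ren et al., 2021).

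Jin, Ren, Ho and Mokhtari (2022) showed that BFGS does so too, with $O(d^2)$ linear algebra per step. In the low SNR regime, and for $n\gtrsim(d\log d)^{2p}$, they obtain the radius $(d/n)^{1/(2p+2)}$ for the best of $O(\log n)$ unit-step iterates. They leave the middle SNR regime open.

The obstacle in that regime is nonconvexity. The attainable error is much smaller than $\|\theta^*\|$, while the loss has saddle points at distance of order $\|\theta^*\|$ from the solution. For noiseless phase retrieval, trust-region methods and gradient descent are known to cross this region (Sun et al., 2018; Chen et al., 2019). The global theory of BFGS, however, relies on convexity (Powell, 1976; Byrd and Nocedal, 1989; Rodomanov, 2024; Ding et al., 2026). Without it, the gradients can stay bounded away from zero (Powell, 1984; Dai, 2013; Mascarenhas, 2014; Diao, 2026). Positive results are restricted to two variables (Powell, 2000), assume that the iterates converge (Pu and Yu, 1990), or change the update (Li and Fukushima, 2001). We therefore ask:

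> *Does the unmodified BFGS update converge on nonconvex statistical losses, and does it reach the optimal radius quickly at every SNR?*

**Contributions.**

- **Nonconvex losses.** For every real analytic function with a bounded initial level set, BFGS with a line search satisfying Assumption 1 finds arbitrarily small gradients (Theorem 1). This covers the empirical GLM loss for every data set whose features span $\mathbb R^d$. We know of no earlier theorem of this generality in more than two variables.
- **Infinite sample, all SNR.** From the best point of any line that is correlated with $\theta^*$, and with a suitably scaled initial matrix, BFGS with exact line search converges doubly exponentially on the population loss. The bound on the relative error does not depend on $\|\theta^*\|$ or on the covariance (Corollary 1).
- **Finite sample, all SNR.** With $n\gtrsim d^p$, a moment-based line and bounded SNR, the same method reaches the minimax radius in $K_0(d,p)+O(d\log\log n)$ iterations and stays there. With $n\gtrsim d^{p+1}$, a random line gives the same radius except in part of the middle regime, where our bound loses a factor of order at most $d$ (Theorem 3 and Corollary 2).

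**Outline.** Section 2 describes the algorithm and Section 3 the model. Section 4 gives the deterministic results and applies them to the population loss. Section 5 treats finite samples. The proofs are in the appendix.

## 2 BFGS algorithm

Given $\theta_0\in\mathbb R^d$ and $H_0\succ0$, the BFGS method for a function $f$ sets

$$
\theta_{k+1}=\theta_k-\eta_kH_k\nabla f(\theta_k),\qquad
H_{k+1}=\Big(I-\frac{s_ku_k^\top}{s_k^\top u_k}\Big)H_k\Big(I-\frac{u_ks_k^\top}{s_k^\top u_k}\Big)+\frac{s_ks_k^\top}{s_k^\top u_k}, \tag{1}
$$

where $\eta_k>0$, $s_k=\theta_{k+1}-\theta_k$ and $u_k=\nabla f(\theta_{k+1})-\nabla f(\theta_k)$. If a gradient vanishes, the sequence is constant from then on. Updates are never skipped or damped, and there are no restarts.

**Assumption 1 (line search).** There are $\beta\in(0,1)$ and $\Gamma\ge1$ such that every step satisfies

$$
|\nabla f(\theta_{k+1})^\top s_k|\le\beta\,|\nabla f(\theta_k)^\top s_k|, \tag{2}
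$$

$$
\max_{0\le t\le1}|f(\theta_k+ts_k)-f(\theta_k)|\le\Gamma\,\big(f(\theta_k)-f(\theta_{k+1})\big). \tag{3}
$$

Condition (2) is the strong Wolfe curvature condition, and it keeps $H_k$ positive definite. Condition (3) prevents a step from passing over a hill or a valley much larger than the decrease it achieves. For convex $f$ it follows from the Armijo condition.

Such steps exist whenever the level set is bounded. The smallest step satisfying (2) satisfies (3) with $\Gamma=1$. So does the **exact line search**, by which we always mean the first local minimizer along the search ray. For the GLM loss, the restriction to a ray is an explicit polynomial of degree $2p$, so these rules reduce to univariate root finding.

## 3 Generalized linear model with polynomial link function

We observe $n$ independent samples from

$$
Y_i=(X_i^\top\theta^*)^p+\zeta_i,\qquad X_i\sim\mathcal N(0,\Sigma),\quad \zeta_i\sim\mathcal N(0,\sigma^2),
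$$

where $\Sigma\succ0$, $\sigma>0$, and $\zeta_i$ is independent of $X_i$. The empirical and population losses are

$$
\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\big(Y_i-(X_i^\top\theta)^p\big)^2,\qquad \mathcal L=\mathbb E\,\mathcal L_n .
$$

Let $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$. Write $\operatorname{err}(\theta)$ for $\|\theta-\theta^*\|_\Sigma$ if $p$ is odd, and for $\min_\pm\|\theta\pm\theta^*\|_\Sigma$ if $p$ is even. For a failure probability $\delta\in(0,1/2)$, put

$$
D=d+\log\frac1\delta,\quad \nu_n=\sigma\sqrt{\frac Dn},\quad \rho_n=\frac{\|\theta^*\|_\Sigma^p}{\nu_n},\quad r_n=\min\Big\{\nu_n^{1/p},\ \frac{\nu_n}{\|\theta^*\|_\Sigma^{p-1}}\Big\}.
$$

Here $\rho_n$ is the effective SNR, and $r_n$ is the minimax radius for fixed $\delta$ (see Section 5). For fixed $\sigma$, the regimes of Jin et al. (2022) are as follows.

- **Low SNR regime:** $\rho_n\lesssim1$, and $r_n\asymp(d/n)^{1/(2p)}$.
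- **Middle SNR regime:** $1\ll\rho_n\ll\sqrt{n/d}$, and $r_n=\|\theta^*\|_\Sigma/\rho_n$.
- **High SNR regime:** $\rho_n\gtrsim\sqrt{n/d}$, and $r_n\lesssim\sqrt{d/n}$.

**The landscape.** Suppose $\theta^*\ne0$. Set $x=\Sigma^{1/2}\theta/\|\theta^*\|_\Sigma$, and let the unit vector $e$ be the image of $\theta^*$. Then

$$
F(x):=\frac{\mathcal L(\theta)-\mathcal L(0)}{(2p-1)!!\,\|\theta^*\|_\Sigma^{2p}}=\|x\|^{2p}-2\|x\|^p\,h\Big(\frac{e^\top x}{\|x\|}\Big), \tag{4}
$$

where $h(t)=\mathbb E[G_1^pG_2^p]/(2p-1)!!$ for standard Gaussians $G_1,G_2$ with correlation $t$. The Hermite expansion of the $p$-th power gives $h(t)=\sum_{j=0}^ph_jt^j$ and $h(1)=1$. Here $h_j>0$ when $p-j$ is even, and $h_j=0$ otherwise.

**Assumption 2 (initialization).** There are $m\in(0,1]$, $\kappa\ge1$ and $z\neq0$ such that

$$
|z^\top\Sigma\theta^*|\ge m\|z\|_\Sigma\|\theta^*\|_\Sigma,\qquad \mathcal L_n(\theta_0)\le\min_{t\in\mathbb R}\mathcal L_n(tz).
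$$

If $\theta_0\ne0$, we also require $\kappa^{-1}\Sigma^{-1}\preceq\|\theta_0\|_\Sigma^{2p-2}H_0\preceq\kappa\Sigma^{-1}$. If $\theta_0=0$, the gradient vanishes and the method stops.

Given $z$, a concrete choice is

$$
\theta_0\in\operatorname*{argmin}_{\theta\in\mathbb Rz}\mathcal L_n(\theta),\qquad H_0=\frac{\hat\Sigma^{-1}}{(\theta_0^\top\hat\Sigma\theta_0)^{p-1}},\qquad\hat\Sigma=\frac1n\sum_iX_iX_i^\top. \tag{5}
$$

The point $\theta_0$ has a closed form, because $\mathcal L_n(tz)$ is quadratic in $t^p$. It need not lie in a convex region. For $p=2$, the second derivative of $F$ along $e$ at the best point of the line tends to $-8/3$ as the correlation tends to zero.

## 4 Convergence analysis without convexity: Analytic and population losses

We first work with a general objective $f$.

**Assumption 3.** The function $f$ is real analytic on $\mathbb R^d$, and $S=\{\theta:f(\theta)\le f(\theta_0)\}$ is bounded.

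The statistical application needs constants that are uniform over the data. Call $(f,\theta_0,H_0)$ a **$\Lambda$-bounded polynomial problem of degree $q$** if:

- $f$ is a polynomial of degree $q$ with coefficients at most $\Lambda$ in absolute value;
- its homogeneous part of degree $q$ is at least $\|\theta\|^q/\Lambda$;
- $\|\theta_0\|\le\Lambda$ and $\Lambda^{-1}I\preceq H_0\preceq\Lambda I$.

Such a problem satisfies Assumption 3.

**Theorem 1.** *Under Assumptions 1 and 3, and for any $H_0\succ0$, the BFGS iterates satisfy*

$$
\liminf_{k\to\infty}\|\nabla f(\theta_k)\|=0 .
$$

*More precisely, there are constants $q$ and $C$ such that, for every $\gamma\in(0,1/2]$, the first index $K$ with $\|\nabla f(\theta_K)\|<\gamma$ satisfies*

$$
\max\{K,\ \|H_K\|,\ \|H_K^{-1}\|\}\le\exp(C\gamma^{-q-1}).
$$

*For a $\Lambda$-bounded polynomial problem, $q$ is the degree and $C$ depends only on $d,q,\Lambda,\beta,\Gamma$.*

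In particular, if every critical point in $S$ is a global minimizer, then $f(\theta_k)\to\min f$.

The proof is in Appendix A.1. Powell's convex argument bounds $\|u_k\|^2/s_k^\top u_k$ at each step, which is not possible here. We bound the sum of these ratios over stretches of the trajectory instead. On most stretches, this sum is a small fraction of what the updates remove from the traces of two positive semidefinite matrices.

On any other stretch, the determinant of $H_k^{-1}$ grows geometrically, so the stretch contains few steps and $f$ decreases appreciably. Moreover, each iterate lies almost in the tangent hyperplanes to the level sets at all earlier iterates of the stretch. Sard's theorem and the Łojasiewicz inequality limit how far these two properties can hold together.

When the minimizers are nondegenerate, Theorem 1 leads to global rates.

**Theorem 2.** *Consider a $\Lambda$-bounded polynomial problem of degree $q$ under Assumption 1. Suppose that $\nabla^2f\succeq\Lambda^{-1}I$ at each global minimizer, and that*

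$$
\|\nabla f(\theta)\|\ge\Lambda^{-1}\operatorname{dist}(\theta,\operatorname{argmin}f)\quad\text{for all }\theta\in S.
$$

*Then there are a global minimizer $\hat\theta$ and a constant $K_0=K_0(d,q,\Lambda,\beta,\Gamma)$ such that $\|\theta_k-\hat\theta\|\le K_0\exp(-k/K_0)$ for all $k$. With exact line search,*

$$
\|\theta_k-\hat\theta\|\le2^{-2^{(k-K_0)/d}}\quad\text{for all }k\ge K_0 .
$$

The local part of this theorem is classical. It combines the potential of Byrd and Nocedal (1989) with $d$-step quadratic convergence (Burmeister, 1973). Appendix A.2 gives a proof because we need uniform constants.

**Corollary 1.** *Let $\theta^*\ne0$, and let Assumption 2 hold with $\mathcal L$ in place of $\mathcal L_n$. Then BFGS with exact line search on $\mathcal L$ satisfies*

$$
\operatorname{err}(\theta_k)\le\|\theta^*\|_\Sigma\,2^{-2^{(k-K_0)/d}}\quad\text{for all }k\ge K_0=K_0(d,p,m,\kappa).
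$$

### 4.1 Comparison with known results for nonconvex functions

Neither part of Assumption 3 can be dropped. Dai (2013) gives a polynomial in four variables on which BFGS fails with exact line search, and its level set is unbounded. Mascarenhas (2014) gives a failing example with bounded level sets and convexity along the search lines, and it is not analytic.

With exact line search, DFP and BFGS generate the same iterates (Dixon, 1972). For analytic objectives, Theorem 1 thus extends the two-variable DFP theorem of Powell (2000) to every dimension.

The usual convergence proofs for analytic functions assume a condition on the angle between the step and the gradient (Absil et al., 2005). For BFGS, that condition is the missing piece. We use the Łojasiewicz inequality differently, on tuples of iterates and away from critical points.

**Remark 1.** The proof uses (3) and the boundedness of $S$ only to show that the iterates are bounded and that

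$$
|\nabla f(\theta_k)^\top s_k|+\|s_k\|^q\le C\big(f(\theta_k)-f(\theta_{k+1})\big). \tag{6}
$$

Hence a bounded run with ordinary strong Wolfe steps on an analytic function can fail only if $\inf_k\,(f(\theta_k)-f(\theta_{k+1}))/\|s_k\|^q=0$ for every $q$.

## 5 Convergence analysis in all SNR regimes: Finite sample setting

Theorem 2 applies directly to the empirical loss. We therefore need to compare only the empirical and population landscapes, and not the two trajectories.

**Theorem 3.** *There is $C=C(p)$ with the following property. Let $n\ge C(Dm^{-4}+D^pm^{-2})$. With probability at least $1-\delta$, every BFGS run on $\mathcal L_n$ that satisfies Assumptions 1 and 2 obeys these bounds.*

*(a) For all $k\ge0$, $\operatorname{err}(\theta_k)\le C\max\{1,\rho_n\}\,r_n$. In this part, Assumption 2 can be replaced by $\mathcal L_n(\theta_0)\le\mathcal L_n(0)$.*

*(b) If $\rho_n\ge Cm^{-2}$, the iterates converge to a global minimizer of $\mathcal L_n$, and*

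$$
\operatorname{err}(\theta_k)\le Cr_n
$$

*for all $k\ge K_0\log\rho_n$. With exact line search, this holds for all $k\ge K_0+d\log_2\log_2\rho_n$.*

*The constant $K_0$ depends only on $d,p,m,\kappa,\beta,\Gamma$.*

Together, the two parts give an error $O(m^{-2}r_n)$ at every SNR. The initialization may depend on the data.

We consider two choices of $z$. The **moment direction** is $\hat\Sigma^{-1}\sum_iY_iX_i$ for odd $p$. For even $p$, it is an eigenvector of $\hat\Sigma^{-1}\sum_iY_iX_iX_i^\top$ for the largest eigenvalue, as in the spectral method of Netrapalli et al. (2015). The **random direction** is $z\sim\mathcal N(0,\hat\Sigma^{-1})$.

**Corollary 2.** *Initialize by (5), use exact line search, and let $k\ge K_0+d\log_2\log_2(2+\rho_n)$. The following hold with $C=C(p)$.*

*(i) Take the moment direction, $n\ge CD^p$ and $K_0=K_0(d,p)$. For every $\theta^*$, with probability at least $1-\delta$, $\operatorname{err}(\theta_k)\le Cr_n$.*

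*(ii) Take the random direction, $n\ge C\delta^{-4}D^{p+1}$ and $K_0=K_0(d,p,\delta)$. With probability at least $1-2\delta$, $\operatorname{err}(\theta_k)\le Cr_n$ if $\rho_n\le1$ or $\rho_n\ge CD/\delta^2$, and $\operatorname{err}(\theta_k)\le C\rho_nr_n$ in between.*

The proofs are in Appendix A.4.

**Optimality of the radius.** Put $\nu=\sigma\sqrt{d/n}$. Fix $\bar\theta$ with $R=\|\bar\theta\|_\Sigma\ge\nu^{1/p}$, and let $r=\nu/R^{p-1}\le R$. Consider the cube $\bar\theta+crd^{-1/2}\Sigma^{-1/2}\{\pm1\}^d$. The laws of the sample at neighboring vertices have Kullback–Leibler divergence at most $C_p\,nR^{2p-2}c^2r^2/(d\sigma^2)=C_pc^2$.

For small $c$, the cube is far from its negative, and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a root mean squared error of order at least $r$ for every estimator. The case $R=\nu^{1/p}$ gives the low SNR rate.

**Comparison to unit-step BFGS.** Relative to Jin et al. (2022), Corollary 2(i) covers all three regimes, attains the optimal radius, and needs about $d^p$ samples instead of $(d\log d)^{2p}$. For fixed $d$ and bounded SNR, it uses $O(\log\log n)$ iterations. The price is a line search, a rescaled start, and a constant $K_0$ whose dependence on $d$ we do not control. At low SNR the rescaled start is already accurate enough, so the substance of Theorem 3 is part (b).

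**On early stopping.** The bounds hold for every sufficiently late iterate. No validation set is needed to select one.

## 6 Conclusions

Under Assumption 1, unmodified BFGS finds arbitrarily small gradients on every analytic loss with a bounded level set. For Gaussian GLMs with polynomial link, and with the initialization and sample sizes of Section 5, this gives guarantees in all SNR regimes.

Three questions remain. Theorem 1 does not show that the whole sequence converges at degenerate critical points, and its iteration bound is exponential. The dependence of $K_0$ on the dimension is unknown. Finally, removing the loss in Corollary 2(ii) seems to require showing that BFGS escapes saddle points.

# Appendix

## A Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. Write $f_k=f(\theta_k)$, $g_k=\nabla f(\theta_k)$ and $B_k=H_k^{-1}$. When $g_k\ne0$, define

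$$
w_k=\frac1{g_k^\top H_kg_k},\quad v_k=w_kH_kg_k,\quad a_k=-g_k^\top s_k,\quad b_k=s_k^\top u_k,\quad P_k=H_k-\frac{v_kv_k^\top}{w_k}.
$$

The definitions and (2) give $a_k>0$ and

$$
g_k^\top v_k=1,\qquad s_k=-a_kv_k,\qquad v_k^\top B_kv_k=w_k,\qquad(1-\beta)a_k\le b_k\le2a_k. \tag{7}
$$

Tracking traces of both a variable metric matrix and its inverse goes back to the analysis of DFP with exact line search (Powell, 1971; see also Pu and Yu, 1990). Identity (9) below makes this possible for BFGS with inexact steps.

**Lemma 1.** *We have $P_k\succeq0$, $B_k\succeq w_kg_kg_k^\top$, and*

$$
B_{k+1}=B_k-w_kg_kg_k^\top+\frac{u_ku_k^\top}{b_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{b_k}{a_k^2w_k}. \tag{8}
$$

*If $g_{k+1}\ne0$, then also*

$$
P_{k+1}+\frac{(v_{k+1}-v_k)(v_{k+1}-v_k)^\top}{w_{k+1}}=P_k+b_kv_kv_k^\top. \tag{9}
$$

*Proof.* The two inequalities follow from Cauchy–Schwarz. The formulas (8) are the standard direct update and its determinant, with $B_ks_k=-a_kw_kg_k$ substituted.

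For (9), let $E=I-v_kg_{k+1}^\top$. Since $H_{k+1}g_{k+1}=v_{k+1}/w_{k+1}$, expanding shows that the left side equals $EH_{k+1}E^\top$. By (7), $1-g_{k+1}^\top v_k=b_k/a_k$. Hence

$$
Es_k=-b_kv_k,\qquad E\Big(I-\frac{s_ku_k^\top}{b_k}\Big)=E+v_ku_k^\top=I-v_kg_k^\top .
$$

Insert (1), and use $(I-v_kg_k^\top)H_k(I-g_kv_k^\top)=P_k$. ∎

**Lemma 2.** *Under Assumptions 1 and 3, inequality (6) holds for some $q$ and $C$. For a $\Lambda$-bounded polynomial problem, $q$ is the degree and $C=C(d,q,\Lambda,\Gamma)$.*

*Proof.* By (3), the iterates lie in the compact set $S$. For $\theta\in S$ and a unit vector $y$, let $\varphi(t)=f(\theta+ty)-f(\theta)$, with Taylor coefficients $\varphi_j$ at zero. This analytic function is not identically zero, because $S$ contains no line. By compactness, there are $q$ and $c$ such that $\sum_{j=1}^q|\varphi_j|\ge c$ for all such $(\theta,y)$.

Taylor's theorem and the equivalence of norms on polynomials of degree $q$ give

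$$
\max_{[0,r]}|\varphi|\ge c\sum_{j=1}^q|\varphi_j|r^j-Cr^{q+1}\qquad(0<r\le1).
$$

The sum is at least $cr^q$. So for $r$ below a fixed $r_0$, the maximum is at least $c(|\varphi_1|r+r^q)$. The same bound holds for $r_0\le r\le\operatorname{diam}S$, with a smaller constant, by restricting to $[0,r_0]$. Apply it to the step $s_k$ and use (3).

In the polynomial case there is no Taylor remainder, and $\varphi_q\ge1/\Lambda$. ∎

**Lemma 3.** *Let $f$ be real analytic on $\mathbb R^d$, and let $\Omega$ be a closed ball. There are an integer $J$ and constants $c,\omega>0$ such that all $y_1,\dots,y_J\in\Omega$ satisfy*

$$
\max_{i<j}|\nabla f(y_i)^\top(y_j-y_i)|\ge c\min_{i<j}|f(y_i)-f(y_j)|^\omega. \tag{10}
$$

*The constants can be chosen uniformly over all polynomials of degree at most $q$ with coefficients bounded by $\Lambda$.*

*Proof.* We use two standard facts.

- Sets defined by first-order formulas from polynomials and restrictions of analytic functions to compact boxes form an o-minimal structure. In any family of such sets, the number of connected components is uniformly bounded (van den Dries and Miller, 1996).
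- If $\Phi,\Psi$ are continuous subanalytic functions on a compact subanalytic set, and $\Phi^{-1}(0)\subseteq\Psi^{-1}(0)$, then $|\Phi|\ge c|\Psi|^\omega$ for some $c,\omega>0$. This is the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4).

For an affine subspace $U$, consider the values of $f$ at those critical points of $f|_U$ that lie in $\Omega$. By Sard's theorem this subset of $\mathbb R$ has measure zero, so its components are points. Parameterize $U$ by a point and an orthogonal projector. The first fact then bounds the number of these values by an integer $J_0$ independent of $U$. Set $J=(d+1)J_0+1$.

Suppose that the left side of (10) vanishes, and let $U_i$ be the affine hull of $y_i,\dots,y_J$. Then $y_i$ is a critical point of $f|_{U_i}$. The subspaces $U_i$ are nested, so at most $d+1$ of them are distinct. One of them occurs for more than $J_0$ indices, and therefore $f(y_i)=f(y_j)$ for some $i<j$. The second fact, applied on $\Omega^J$, gives (10).

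For the uniform statement, treat the coefficients of $f$ as additional variables ranging over a compact box. ∎

### A.1 Proof of Theorem 1

Let $\Omega$ be a ball containing $S$. On $\Omega$, the gradient is bounded and Lipschitz. No constant below depends on $\gamma$. For $\Lambda$-bounded polynomial problems, $\Omega$ and all the constants can be chosen to depend only on $d,q,\Lambda,\beta,\Gamma$. By Lemma 2,

$$
\sum_ka_k\le C,\qquad\sum_k\|s_k\|^q\le C. \tag{11}
$$

We may assume $\|g_0\|\ge\gamma$. Let $N$ be any index such that $\|g_k\|\ge\gamma$ for all $k\le N$. The main task is to bound

$$
T_k=2+\sum_{j<k}\|s_j\|\,\|v_j\|\qquad(k\le N).
$$

**Step 1: trace estimates.** By (7) and $\|u_j\|\le C\|s_j\|$,

$$
\frac{\|u_j\|^2+\|s_j\|^2}{b_j}+b_j\|v_j\|^2\le C\|s_j\|\,\|v_j\|. \tag{12}
$$

Sum the traces of (8) and (9), and use the two inequalities of Lemma 1. For $k\le N$, this gives

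$$
\operatorname{tr}B_k+\operatorname{tr}P_k+\sum_{j\le k}w_j\|g_j\|^2+\sum_{j<k}\frac{\|v_{j+1}-v_j\|^2}{w_{j+1}}\le CT_k .
$$

Also $\|v_0\|\le C/\gamma$. By Cauchy–Schwarz,

$$
\sum_{j\le k}w_j\le\frac{CT_k}{\gamma^2},\qquad\sum_{j<k}\|v_{j+1}-v_j\|\le\frac{CT_k}\gamma,\qquad\|v_k\|\le\frac{CT_k}\gamma. \tag{13}
$$

We next bound $H_k$. For $k\ge1$, let $\hat g=g_k-(s_{k-1}^\top g_k/b_{k-1})u_{k-1}$. This vector is orthogonal to $v_{k-1}$, and $\|\hat g\|\le C$ by (2) and (7). From (1),

$$
\frac1{w_k}=\hat g^\top P_{k-1}\hat g+\frac{(s_{k-1}^\top g_k)^2}{b_{k-1}}\le CT_k+Ca_{k-1}\le CT_k .
$$

Since $H_k=P_k+v_kv_k^\top/w_k$, it follows that

$$
\|B_k\|\le CT_k,\qquad\|H_k\|\le\frac{CT_k^3}{\gamma^2},\qquad|\log\det B_k|\le C\log\frac{T_k}\gamma. \tag{14}
$$

**Step 2: windows.** Let $\ell=c_0\gamma$, where $c_0\in(0,1)$ will be fixed in Step 4. Call step $k$ *long* if $\|s_k\|>\ell$, and *short* otherwise.

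Consider a run of short steps $k_1\le k<k_2$, with $k_2\le N$. Cut it greedily into consecutive blocks whose path lengths lie in $[\ell,2\ell)$. Group the blocks into *windows* of $J$ consecutive blocks, with $J$ from Lemma 3. The leftover steps have total length less than $2J\ell$.

For a window $\mathcal I$, put

$$
A_{\mathcal I}=\sum_{k\in\mathcal I}a_k,\qquad W_{\mathcal I}=\sum_{k\in\mathcal I}w_k,\qquad V_{\mathcal I}=\sum_{k\in\mathcal I}\|v_{k+1}-v_k\|.
$$

Its path length is $\sum_{k\in\mathcal I}a_k\|v_k\|\le2J\ell$. Hence $\min_{\mathcal I}\|v_k\|\le2J\ell/A_{\mathcal I}$. The maximum exceeds the minimum by at most $V_{\mathcal I}$, so

$$
\sum_{k\in\mathcal I}\|s_k\|\,\|v_k\|\le\frac{4J^2\ell^2}{A_{\mathcal I}}+2J\ell\,V_{\mathcal I}. \tag{15}
$$

**Step 3: a dichotomy.** Write $\lambda=\log(T_{k_2}/\gamma)$. We claim that every window satisfies

$$
A_{\mathcal I}W_{\mathcal I}\ge\frac{1-\beta}8\qquad\text{or}\qquad A_{\mathcal I}\ge c\Big(\frac\ell\lambda\Big)^{q\omega}. \tag{16}
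$$

Suppose that the first alternative fails. Let $y_1,\dots,y_J$ be the iterates at which the blocks of the window begin. We estimate both sides of (10).

*The function values are separated.* Each $k\in\mathcal I$ has $a_kw_k<(1-\beta)/8$. By (7) and (8), $\det B_{k+1}\ge8\det B_k$. Thus (14) shows that the window has at most $C\lambda$ steps. Every block then contains a step of length at least $c\ell/\lambda$. By (6),

$$
\min_{i<j}|f(y_i)-f(y_j)|\ge c(\ell/\lambda)^q. \tag{17}
$$

*Later iterates are close to earlier tangent hyperplanes.* Let $i_0$ be the first index of the window, and fix $k\in\mathcal I$. Put $\phi_i=g_i^\top v_k$ for $i_0\le i\le k$, and let $\phi_*=\max_i|\phi_i|$. Note that $\phi_k=1$. Sum the matrix identity in (8) from $i_0$ to $k-1$, and evaluate the resulting quadratic form at $v_k$. Since $v_k^\top B_kv_k=w_k$, we obtain

$$
v_k^\top B_{i_0}v_k+\sum_{i=i_0}^{k-1}\frac{(\phi_{i+1}-\phi_i)^2}{b_i}=\sum_{i=i_0}^kw_i\phi_i^2\le W_{\mathcal I}\phi_*^2 .
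$$

By Cauchy–Schwarz and $b_i\le2a_i$,

$$
\phi_*-1\le\sum_{i=i_0}^{k-1}|\phi_{i+1}-\phi_i|\le\sqrt{2A_{\mathcal I}W_{\mathcal I}}\;\phi_*\le\frac{\phi_*}2 .
$$

So $\phi_*\le2$. This means that $|g_i^\top s_k|\le2a_k$ for all $i\le k$ in the window. Summing over $k$ gives

$$
\max_{i<j}|\nabla f(y_i)^\top(y_j-y_i)|\le2A_{\mathcal I}. \tag{18}
$$

Lemma 3, (17) and (18) give the second alternative in (16).

**Step 4: summing over a run.** In either case of (16),

$$
\frac1{A_{\mathcal I}}\le CW_{\mathcal I}+C(\lambda/\ell)^{2q\omega}A_{\mathcal I}.
$$

Insert this in (15) and sum over the windows, using (11) and (13). The leftover steps contribute at most $C\ell T_{k_2}/\gamma$, by (13). Therefore

$$
T_{k_2}-T_{k_1}\le C(c_0^2+c_0)\,T_{k_2}+C(\lambda/\ell)^{2q\omega},
$$

where $C$ does not depend on $c_0$. Fix $c_0$ so that the first term is at most $T_{k_2}/4$. Since $\lambda^{2q\omega}\le C(T_{k_2}/\gamma)^{1/2}$, the second term is at most $T_{k_2}/4+C\gamma^{-C}$. We conclude that

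$$
T_{k_2}\le2T_{k_1}+C\gamma^{-C}\le C\gamma^{-C}\,T_{k_1}. \tag{19}
$$

This bound does not depend on the number of steps in the run.

**Step 5: conclusion.** By (13) and the boundedness of $S$, a long step multiplies $T_k$ by at most $C/\gamma$. By (11), there are at most $C\gamma^{-q}$ long steps. Applying (19) to the runs between them yields

$$
\log T_N\le C\gamma^{-q}\log(C/\gamma)\le C\gamma^{-q-1}.
$$

Next, $(1-\beta)a_k\le b_k\le C\|s_k\|^2=Ca_k^2\|v_k\|^2$, so

$$
a_k\ge c/\|v_k\|^2. \tag{20}
$$

With (11) and (13), this gives $N+1\le CT_N^2/\gamma^2$. Thus $K$ is finite, and taking $N=K-1$ bounds it as claimed.

Finally, (14) bounds $H_N$ and $B_N$. By (12) and (13), both $\|s_N\|^2/b_N$ and $\|u_N\|^2/b_N$ are at most $CT_N/\gamma$. One application of (1) and (8) then bounds $H_K$ and $B_K$. As $\gamma$ is arbitrary, either some gradient vanishes or a subsequence of the gradients tends to zero. ∎

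### A.2 Proof of Theorem 2

Here constants depend only on $d,q,\Lambda,\beta,\Gamma$.

**Entering a convex neighborhood.** Around each global minimizer there is a ball of fixed radius on which $cI\preceq\nabla^2f\preceq CI$, and on whose boundary $f-\min f\ge c$. Apply Theorem 1 with a small constant $\gamma$. At the resulting index $K$, the iterate is within $\Lambda\gamma$ of a global minimizer $\hat\theta$.

By (3), $f-\min f\le C\gamma^2$ along all later steps. If $\gamma$ is small enough, these steps cannot cross the boundary of the ball around $\hat\theta$. With this $\gamma$ fixed, $K$, $\|H_K\|$ and $\|B_K\|$ are at most $C$.

Change coordinates so that $\nabla^2f(\hat\theta)=I$, which affects only the constants. Put $\epsilon_k=\|\theta_k-\hat\theta\|$. We need only consider indices with $\epsilon_k>0$. For $j\ge k\ge K$,

$$
\epsilon_k\asymp\|g_k\|\asymp(f_k-\min f)^{1/2},\quad\epsilon_j\le C\epsilon_k,\quad b_k\asymp\|s_k\|^2,\quad\|u_k-s_k\|\le C\epsilon_k\|s_k\|. \tag{21}
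$$

**Linear convergence.** Let $\psi_k=\operatorname{tr}B_k-\log\det B_k>0$ and $\chi_k=(\|g_k\|\|v_k\|)^{-2}$. By (8),

$$
\psi_{k+1}-\psi_k=\Big[\frac{\|u_k\|^2}{b_k}-1-\log\frac{b_k}{\|s_k\|^2}\Big]+\Big[1-w_k\|g_k\|^2+\log(w_k\|g_k\|^2)\Big]+\log\chi_k .
$$

The first bracket is at most $C\epsilon_k$ by (21). The other two terms are nonpositive. Summing shows that the geometric mean of $\chi_K,\dots,\chi_k$ is at least $c$, and hence so is their arithmetic mean.

By (6), (20) and (21), $f_k-f_{k+1}\ge c\chi_k(f_k-\min f)$. Therefore $\epsilon_k\le C\exp(-ck)$, which is the first claim. It also gives $\sum_k\epsilon_k\le C$, so $\psi_k\le C$ and $cI\preceq H_k\preceq CI$ for $k\ge K$. With (20) and (21), we get $\|s_k\|\asymp\epsilon_k$ and $\eta_k\le C$.

**Exact line search.** Fix $k\ge K$ with $\epsilon_{k+d}>0$, and put $\epsilon=\epsilon_k$. We show by induction on $l$ that, for $k\le i<l\le k+d$,

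$$
|g_l^\top s_i|\le C\epsilon^2\|s_i\|,\qquad\|H_lu_i-s_i\|\le C\epsilon^2\|s_i\|/\epsilon_l. \tag{22}
$$

For $l=i+1$, both left sides vanish, by exactness and the secant equation. Suppose (22) holds for $l$. Then $s_l^\top u_i=-\eta_lg_l^\top H_lu_i$ is at most $C\epsilon^2\|s_i\|$ in absolute value. By (21) and (22), the same bound holds in turn for $s_l^\top s_i$, $u_l^\top s_i$ and $u_l^\top H_lu_i$.

Since $g_{l+1}=g_l+u_l$, the first inequality follows for $l+1$. Expanding (1) gives

$$
\|(H_{l+1}-H_l)u_i\|\le C\,\frac{|s_l^\top u_i|+|u_l^\top H_lu_i|}{\|s_l\|}\le\frac{C\epsilon^2\|s_i\|}{\epsilon_l}.
$$

Together with $\epsilon_{l+1}\le C\epsilon_l$, this proves the second inequality for $l+1$.

The bound on $s_l^\top s_i$ shows that the pairwise cosines of $s_k,\dots,s_{k+d}$ are at most $C\epsilon^2/\epsilon_{k+d}$ in absolute value. These $d+1$ vectors are linearly dependent, so some cosine has absolute value at least $1/d$. Thus $\epsilon_{k+d}\le C_1\epsilon_k^2$ for a constant $C_1$, which we may enlarge freely.

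By linear convergence, $C_1\epsilon_{K'}\le1/2$ at a bounded index $K'\ge K$. Then $C_1\epsilon_{K'+jd}\le2^{-2^j}$ for all $j\ge0$. Take $C_1$ large enough to absorb the constants from (21) and from the change of coordinates. The second claim follows for any $K_0\ge K'+d$. ∎

### A.3 The landscape and the proof of Corollary 1

From now on, $c$ and $C$ depend only on $p$. We use a consequence of polarization: if a homogeneous polynomial of degree $j\le2p$ is bounded by $\xi$ on the unit sphere, then its $i$-th derivative at $x$ has norm at most $C\xi\|x\|^{j-i}$ for $i\le j$.

**Lemma 4.** *There is $c_*=c_*(p)>0$ with the following property. Let $\tilde F=\tilde P-2\tilde Q$, where $\tilde P$ and $\tilde Q$ are homogeneous polynomials of degrees $2p$ and $p$. Suppose that, on the unit sphere,*

$$
|\tilde P(x)-1|\le\xi,\qquad|\tilde Q(x)-h(e^\top x)|\le\xi,\qquad\text{where }\xi\le c_*m^2 .
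$$

*Let $\tilde F(x_0)\le\min_t\tilde F(tz)$ for a unit vector $z$ with $|e^\top z|\ge m$. Then $\tilde F$ has a global minimizer $\hat x$, unique up to sign for even $p$ and unique for odd $p$, with*

$$
\|\hat x-e\|\le\|\nabla\tilde F(e)\|,\qquad\nabla^2\tilde F(\hat x)\succeq I .
$$

*Moreover, every $x$ with $\tilde F(x)\le\tilde F(x_0)$ satisfies*

$$
cm\le\|x\|\le2,\qquad\|\nabla\tilde F(x)\|\ge cm^3\operatorname{dist}(x,\operatorname{argmin}\tilde F).
$$

*Proof.* We take $c_*$ sufficiently small throughout. For a standard Gaussian vector $G$,

$$
\nabla^2F(e)=\frac{2p^2}{(2p-1)!!}\,\mathbb E\big[(G^\top e)^{2p-2}GG^\top\big]\succeq\frac{2p^2}{2p-1}I\succeq2I .
$$

Hence $\nabla^2\tilde F\succeq I$ on a ball $\mathcal B$ around $e$ of some radius $\varrho=\varrho(p)<1/2$. Since $\|\nabla\tilde F(e)\|\le C\xi$, the minimizer $\hat x$ over this ball is interior. So

$$
\|\nabla\tilde F(x)\|\ge\|x-\hat x\|\qquad(x\in\mathcal B). \tag{23}
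$$

Write $r=\|x\|$ and $t=e^\top x/r$, so that $F=(r^p-h(t))^2-h(t)^2$. Testing the point of $\mathbb Rz$ with $t=|e^\top z|$ and $r^p=h(t)$ gives

$$
\tilde F(x_0)\le-h(m)^2+C\xi .
$$

The coefficients of $h$ show that $h(m)^2\ge h(0)^2+cm^2$. In particular, $\tilde F(x_0)<0$.

Now let $\tilde F(x)\le\tilde F(x_0)$. Then $(1-\xi)r^p\le2(1+\xi)$, so $r\le2$, and therefore

$$
F(x)\le-h(0)^2-cm^2 .
$$

This implies $r^p\ge cm^2$, $h(t)>0$ and $h(t)^2\ge h(0)^2+cm^2$. The first of these gives $r\ge cm$. Since $h^2$ is an even polynomial, the last gives $|t|\ge cm$. For odd $p$ we have $t>0$. For even $p$ we may assume this, because $\tilde F$ is even. In both cases $h'(t)\ge cm$.

In polar coordinates,

$$
\|\nabla F(x)\|^2=4r^{2p-2}\Big[p^2(r^p-h(t))^2+h'(t)^2(1-t^2)\Big].
$$

On $[0,2]\times[0,1]$, the function $(r^p-h(t))^2+(1-t^2)$ vanishes only at $r=t=1$. It is thus bounded below where $r^2-2rt+1\ge\varrho^2$. For $x\notin\mathcal B$ we obtain

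$$
\|\nabla\tilde F(x)\|\ge r^{p-1}(cm-C\xi)\ge cm^3. \tag{24}
$$

A global minimizer exists by coercivity. It is critical and lies in the level set, so by (23) and (24) it is $\hat x$, or $-\hat x$ for even $p$. The same two inequalities give the remaining claims, since distances in the level set are at most $4$. ∎

*Proof of Corollary 1.* BFGS and Assumption 1 are invariant under linear changes of variables and positive affine changes of the objective. Under the normalization (4), the initial matrix becomes

$$
(2p-1)!!\,\|\theta^*\|_\Sigma^{2p-2}\,\Sigma^{1/2}H_0\Sigma^{1/2}.
$$

By Assumption 2, its eigenvalues are within a factor $\kappa$ of $(2p-1)!!\,\|x_0\|^{2-2p}$. Hence, for any $\tilde F$ as in Lemma 4, the hypotheses of Theorem 2 hold with $q=2p$ and $\Lambda=\Lambda(d,p,m,\kappa)$. Take $\tilde F=F$, for which $\hat x=e$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

By invariance we may take $\Sigma=I$. Define the symmetric tensors

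$$
M_j=\frac1n\sum_iX_i^{\otimes j}-\mathbb EX^{\otimes j}\quad(j\le2p),\qquad Z_j=\frac1n\sum_i\zeta_iX_i^{\otimes j}\quad(j\le p).
$$

Their norms are their operator norms as multilinear forms.

**Lemma 5.** *If $n\ge D^p$, then with probability at least $1-\delta$,*

$$
\max_j\|M_j\|\le C\tau_n,\qquad\max_j\|Z_j\|\le C\nu_n,\qquad\text{where }\tau_n=\sqrt{D/n}+D^p/n .
$$

*Proof.* By polarization, there is a net of the unit sphere with at most $\exp(Cd)$ points such that each norm is at most $C$ times the largest absolute value of the form at $(x,\dots,x)$, for $x$ in the net.

For independent standard Gaussians $G_i$, $j\le2p$ and $t\ge1$, the sub-Weibull Bernstein inequality (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1) gives

$$
\mathbb P\Big(\Big|\frac1n\sum_i(G_i^j-\mathbb EG_i^j)\Big|>C\Big(\sqrt{\frac tn}+\frac{t^p}n\Big)\Big)\le2\exp(-t).
$$

Taking $t=CD$ and a union bound proves the first estimate with probability at least $1-\delta/2$.

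Condition on features that satisfy this estimate. For a unit vector $x$, the variable $Z_j(x,\dots,x)$ is centered Gaussian with variance $\sigma^2n^{-2}\sum_i(X_i^\top x)^{2j}\le C\sigma^2/n$. A second union bound proves the other estimate. ∎

*Proof of Theorem 3.* We work on the event of Lemma 5, which does not involve the initialization. The sample size condition makes $\tau_n/m^2$ as small as needed.

(a) Every iterate satisfies $\mathcal L_n(\theta_k)\le\mathcal L_n(0)$. Expanding this inequality gives

$$
c\|\theta_k\|^{2p}\le\frac1n\sum_i(X_i^\top\theta_k)^{2p}\le\frac2n\sum_iY_i(X_i^\top\theta_k)^p\le C\big(\|\theta^*\|^p+\nu_n\big)\|\theta_k\|^p .
$$

Hence $\operatorname{err}(\theta_k)\le C\max\{\|\theta^*\|,\nu_n^{1/p}\}=C\max\{1,\rho_n\}\,r_n$.

(b) Let $\tilde F$ be the normalization (4) of $\mathcal L_n$. Then

$$
(2p-1)!!\,\tilde F(x)=\frac1n\sum_i\Big[(X_i^\top x)^{2p}-2(X_i^\top e)^p(X_i^\top x)^p\Big]-\frac{2Z_p(x,\dots,x)}{\|\theta^*\|^p}.
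$$

Lemma 4 applies with $\xi=C(\tau_n+1/\rho_n)\le c_*m^2$. The gradient of the sum vanishes at $x=e$, so $\|\hat x-e\|\le\|\nabla\tilde F(e)\|\le C/\rho_n$.

As in the proof of Corollary 1, Theorem 2 applies with $\Lambda=\Lambda(d,p,m,\kappa)$. After the stated number of iterations, the normalized iterates are within $1/\rho_n$ of a global minimizer. Therefore $\operatorname{err}(\theta_k)\le C\|\theta^*\|/\rho_n=Cr_n$. ∎

*Proof of Corollary 2.* On the same event, $\frac12I\preceq\hat\Sigma\preceq2I$. So the matrix in (5) satisfies Assumption 2 with $\kappa=2^p$.

(i) If $\rho_n$ is below a large constant, use Theorem 3(a). Otherwise, Lemma 5 gives, up to errors of norm $C(\tau_n+1/\rho_n)$,

$$
\frac{\sum_iY_iX_i}{n\|\theta^*\|^p}\approx p!!\,e\quad(p\text{ odd}),\qquad
\frac{\sum_iY_iX_iX_i^\top}{n\|\theta^*\|^p}\approx(p-1)!!\,(I+p\,ee^\top)\quad(p\text{ even}).
$$

Also $\|\hat\Sigma-I\|\le C\tau_n$. For odd $p$, it follows at once that $|e^\top z|\ge\|z\|/2$. For even $p$, the vector $z$ maximizes a generalized Rayleigh quotient that is uniformly close to $(p-1)!!\,\big(1+p(e^\top z)^2/\|z\|^2\big)$, which gives the same bound. Apply Theorem 3(b) with $m=1/2$.

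(ii) We may assume $\theta^*\neq0$, since otherwise part (a) applies. Given the data, $z$ is Gaussian with covariance between $\frac12I$ and $2I$. With probability at least $1-\delta$, we have $|e^\top z|\ge c\delta$ and $\|z\|\le C\sqrt D$. Apply Theorem 3 with $m=c\delta/\sqrt D$. Its sample size condition follows from $n\ge C\delta^{-4}D^{p+1}$, because $p\ge2$. ∎
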